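# Kardar–Parisi–Zhang statistics of delay-induced bursts in a weakly noisy excitable neuron

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an excitable phase neuron with weak white noise and a delayed feedback that is emitted only during spikes and is strong enough to regenerate them. We prove that the times of $N$ well-separated spikes circulating in the delay loop follow the free energies of the periodic O'Connell–Yor polymer. Here $N$ may grow as a small power of the inverse noise amplitude, and the approximation holds on a finite window that exceeds the diffusion time of the loop. We deduce an explicit interspike interval distribution, and Tracy–Widom laws for the timing of a compact packet and of a sparse regular train. In a sparse train, the phase diffusion constant is that of a single spike multiplied by $(2N-2)!!/(2N-1)!!$. This factor decays like $N^{-1/2}$, whereas linearization gives $1/N$.

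## I. Introduction

Delayed feedback turns an excitable system into a clock: every spike returns after the delay and triggers another. In the presence of noise, the basic question is how good this clock is. For self-sustained oscillators, the effect of delay on phase diffusion was calculated in [1].

For the excitable theta neuron, Zheng and Pikovsky [2] introduced a point process description of *stochastic bursting*, later extended to networks [3]. Each spike has a follower exactly one delay later with probability $p$, and different bursts are independent. Coherence is then limited only by the loss of spikes, and the spectral peaks have width proportional to $1-p$. When the feedback is above threshold and the noise is weak, however, losses are extremely rare. Coherence is instead determined by two effects absent from that description: the latency of a follower fluctuates, and it depends on how recently the neuron has fired.

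Without noise, trains of circulating pulses have been studied extensively [4–6]. Laing and Krauskopf [5] derived the exact spike-time map for a theta neuron with delta feedback, and a forward-only exponential interaction between pulses was used as an ansatz in [6]. Separately, formal arguments and simulations have linked delay equations to the Kardar–Parisi–Zhang (KPZ) class, for a linear equation with multiplicative noise [7] and for Lyapunov vectors [8]. Dahmen and Hinrichsen [7] conjectured that this link extends to a much broader class of delay systems. A KPZ law for the linewidth has been found in spatially extended condensates [9].

In this paper we derive an integrable KPZ model, the O'Connell–Yor polymer [10], directly from a nonlinear scalar delay equation with additive noise. We assume weak noise and a suprathreshold feedback emitted only during spikes. The spacing of the spikes, their number, the delay and the observation time are restricted as in Eq. (5) below. To our knowledge, this is the first proof of KPZ statistics for the spike times of a delay system. The Tracy–Widom limits of the limiting particle system are known [11–13]. Our contribution is the reduction of the neuron to that system, with errors small enough for $N\to\infty$, and the resulting coherence law.

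Section II defines the model. Section III states the reduction and derives the interval distribution, the phase diffusion constant and the distribution of spike times. The reduction is proved in Section IV, and Section V discusses its scope.

## II. Model formulation

The phase $\theta\in\mathbb R$ obeys

$$d\theta(t)=[f(\theta(t))+g(\theta(t-\tau))]\,dt+\sigma\,dW(t),\tag{1}$$

where $W$ is a standard Brownian motion and $f,g$ are $2\pi$-periodic $C^2$ functions. We make three assumptions, of which the first two are as follows.

**(A) Excitability.** We have $f(0)=0$ and $f'(0)=-k<0$. For some $\theta_u\in(0,2\pi)$, $f<0$ on $(0,\theta_u)$ and $f>0$ on $(\theta_u,2\pi)$.

**(B) Feedback only during spikes.** We have $g\ge0$, and the support of $g$ in $[0,2\pi]$ lies in an interval $(\alpha,\beta)$ with $\theta_u<\alpha<\beta<2\pi$.

### A. Deterministic case

Let $\dot\Theta=f(\Theta)$ with $\Theta(0)=\alpha$, and define $w$ by $\Theta(w)=\beta$. A spike emits the pulse $h(s)=g(\Theta(s))$, supported in $[0,w]$. The response of a resting neuron solves $\dot y=f(y)+h(s)$, with $y=0$ for $s\le0$.

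**(C) Regeneration.** We have $y<\alpha$ on $[0,w]$ and $y(w)>\theta_u$.

Thus the pulse carries the neuron over the threshold and ends before the new pulse is emitted. The *latency* $\delta>w$ is defined by $y(\delta)=\alpha$.

The theta neuron $f(\theta)=a+\cos(\theta+\arccos(-a))$, $|a|<1$, satisfies (A). If $\int_\alpha^\beta g/f\,d\theta$ has a fixed value in $(\theta_u,\alpha)$ and $\beta-\alpha$ is small, then (C) holds, because $y(s)=\int_0^sh+O(w)$ on $[0,w]$. The feedback used in [2] also has tails outside the spike. These are excluded by (B).

Define

$$q(s)=\frac1{f(\alpha)}\exp\int_s^\delta f'(y(s'))\,ds',\qquad A=q(0)\lim_{s\to\infty}e^{ks}(2\pi-\Theta(s))>0.\tag{2}$$

The function $q$ is the phase response. As shown in Section IV, a pulse arriving a long time $r$ after the previous spike has latency close to $\delta+Ae^{-kr}$.

### B. Noisy case

For a Brownian motion $B$, let $d\Theta^B=f(\Theta^B)\,ds+\sigma\,dB$ with $\Theta^B(0)=\alpha$, and put $h^B=g(\Theta^B)\mathbf 1_{[0,w]}$. For an independent Brownian motion $V$ on $[-\tau,\infty)$, consider

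$$dx=[f(x)+h^B(s)]\,ds+\sigma\,dV.\tag{3}$$

Let $x^\circ$ be the solution with $x^\circ(-\tau)=0$. The latency of an isolated follower and the mean round-trip time are

$$X=\min\{\delta+1,\ \inf\{s\ge w:x^\circ(s)\ge\alpha\}\},\qquad T=\tau+\mathbb EX.$$

To leading order, the variance of $X$ will be

$$D_1=\sigma^2\Big(\int_{-\tau}^\delta q^2\,ds+\int_0^w\tilde q^{\,2}\,ds\Big),\qquad \tilde q(s)=\frac1{f(\Theta(s))}\int_s^wq\,h'\,ds'.$$

We set

$$\nu=k^2D_1\asymp\sigma^2,\qquad G_*=\delta+\frac1k\log\frac{kA}{\nu}=\frac2k\log\frac1\sigma+O(1).\tag{4}$$

At the spacing $G_*$, interaction and jitter are equally important.

The loop is loaded with $N$ spikes at prescribed times $t_{1-N}<\dots<t_0=0$. Precisely, take Brownian motions $B_{1-N},\dots,B_0$, independent of each other and of $W$. The signal $g(\theta(t))$ for $t\le w$ is $\sum_{m\le0}h^{B_m}(t-t_m)$, and Eq. (1) is solved for $t\ge w$ from $\theta(w)=\Theta^{B_0}(w)$. For $m\ge1$, let $t_m$ be the first time at which $\theta=\alpha+2\pi m$.

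The $j$th spike of round $n$ occurs at $t_j(n)=t_{j+(n-1)N}$, where $1\le j\le N$. The intervals in this round are

$$\Gamma_j(n)=t_j(n)-t_{j-1}(n)\quad(j\ge2),\qquad \Gamma_1(n)=t_1(n)+T-t_N(n).$$

They sum to $T$. We observe $n_*$ rounds and assume throughout, with $\gamma=10^{-3}$, that

$$N\le\sigma^{-\gamma},\qquad \tau\le e^{\sigma^{-\gamma}},\qquad \min_j\Gamma_j(0)\ge G_*-\frac\gamma k\log\frac1\sigma,\qquad n_*\le\sigma^{-2-\gamma}\tau^2.\tag{5}$$

Constants $c,C$ and those in $O(\cdot)$ depend only on the fixed data in (A)–(C), and $\sigma$ is sufficiently small. Condition (5) implies $\tau\ge cN\log(1/\sigma)$ and $n_*\le e^{3\sigma^{-\gamma}}$. The event that all $N$ bursts survive with no extra spike is

$$\mathcal S=\{|t_m-t_{m-N}-T|\le1\ \text{ for }1\le m\le n_*N\}.$$

## III. Bursting as a directed polymer

### A. Polymer model

Let $b_1,\dots,b_N$ be independent standard Brownian motions, extended by $b_{j+N}=b_j$. The free energies of the periodic O'Connell–Yor polymer [10,14] solve

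$$dH_j=e^{H_{j-1}-H_j}\,ds+db_j(s),\qquad H_{j+N}=H_j+\Lambda.\tag{6}$$

We take

$$\Lambda=k(T-NG_*),\qquad H_j(0)=k(t_j(0)-jG_*),$$

and write $u_j=H_j-H_{j-1}$ for the gaps. By (5), $u_j(0)\ge-\gamma\log(1/\sigma)$. Put $s_*=\nu n_*$ and $R=1+\sqrt{s_*}$.

**Theorem 1.** *Assume (A)–(C) and (5), with $\sigma$ sufficiently small. Equations (1) and (6) can be realized on one probability space so that, with probability at least $1-\exp(-\sigma^{-2\gamma})$, the event $\mathcal S$ holds and*

$$\big|k\,(t_j(n)-nT-jG_*)-H_j(\nu n)\big|\le\sigma^{1/3}R\qquad(1\le j\le N,\ 0\le n\le n_*).\tag{7}$$

The proof is given in Section IV. Both the proof and the applications use the following properties of Eq. (6).

For any continuous paths $b_j$ starting at zero, Eq. (6) is equivalent to the linear system $(e^{H_j-b_j})'=e^{H_{j-1}-b_j}$. Picard iteration gives

$$e^{H_j(s)}=\sum_{J\ge0}e^{H_{j-J}(0)}\int_{0\le s_1\le\dots\le s_J\le s}e^{\omega}\,ds_1\cdots ds_J,\tag{8}$$

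where

$$\omega=\sum_{i=0}^J[b_{j-J+i}(s_{i+1})-b_{j-J+i}(s_i)],\qquad s_0=0,\quad s_{J+1}=s.$$

We call $\omega$ the weight of a path with $J$ jumps. Let $F_J(s)$ be the maximal weight of such a path ending on line $j=N$. It is nondecreasing in $J$.

By Brownian scaling and Fernique's theorem, outside an event of probability $CN\exp(-c\sigma^{-4\gamma})$,

$$|b_j(s)-b_j(s')|\le\sigma^{-2\gamma}s_*^{1/10}|s-s'|^{2/5}\qquad\text{for all }j\text{ and }s,s'\le s_*.\tag{9}$$

**Lemma 1.** *Assume (5) and (9), and let $s\le s_*$. Let $\hat H$ solve (6) with the same initial values and with continuous driving paths $\hat b$, $\hat b(0)=0$. If $\varepsilon=\max_j\sup_{[0,s]}|\hat b_j-b_j|\le\sigma^{1/3}R$, then*

$$|\hat H_j(s)-H_j(s)|\le C\sigma^{-16\gamma}\varepsilon+\sigma,\qquad \hat H_j(s)-H_j(0)\le C\sigma^{-18\gamma}R.\tag{10}$$

*If $s_*\ge1$, then, with $J_*=\lceil\sigma^{-16\gamma}\rceil$,*

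$$H_N(s_*)=\max_{0\le J\le J_*}[H_{N-J}(0)+F_J(s_*)]+O(\sigma^{-18\gamma}).\tag{11}$$

*Proof.* Let $\ell=\max(1,\Lambda)$. Since $\tau\le\Lambda/k+NG_*\le\sigma^{-2\gamma}\ell$, we have $s_*\le\sigma^{-6\gamma}\ell^2$. By (9) and concavity, for either set of driving paths,

$$|\omega|\le\sigma^{-2\gamma}\sqrt{s_*}\,(J+1)^{3/5}+2(J+1)\varepsilon.\tag{12}$$

For $J>J_*$ the right-hand side is at most $\ell J/(8N)$.

The bound on the initial gaps gives $H_{j-J}(0)-H_j(0)\le\gamma J\log(1/\sigma)$. Since any $N$ consecutive gaps sum to $\Lambda$, for $J\ge2N$ we also have

$$H_{j-J}(0)-H_j(0)\le-\frac{\ell J}{2N}+2\gamma J\log\frac1\sigma.$$

Hence for $J>J_*$ the ratio of term $J$ to term $0$ in (8) is at most

$$\frac{\big(\sigma^{-2\gamma}s_*e^{-\ell/(4N)}\big)^J}{J!}\le\frac{(C\sigma^{-10\gamma})^J}{J!}\le2^{-J}.$$

Here we used $\ell^2e^{-\ell/(4N)}\le CN^2$. Dropping these terms lowers the logarithm of the sum by at most $\sigma$.

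In the remaining terms, the weights for $b$ and $\hat b$ differ by at most $2(J_*+1)\varepsilon$. This gives the first bound in (10). The second follows from (12), since the volume of integration is at most $(1+s_*)^J\le e^{2J\sqrt{s_*}}$.

The upper bound in (11) follows from $\log(1+s_*)\le C\sigma^{-\gamma}$. For the lower bound, shrink the simplex of jump times towards a maximizing point by the factor $s_*^{-5/4}$. The resulting set has volume $s_*^{-J/4}/J!$. On it, every jump time is within $s_*^{-1/4}$ of its optimal value, so by (9) the weight is within $2J\sigma^{-2\gamma}$ of the maximum. ∎

### B. Interspike interval distribution

Let $\mu_\Lambda$ be the probability measure on the hyperplane $u_1+\dots+u_N=\Lambda$ with density proportional to

$$\varphi(u)=\exp\Big(-\sum_je^{-u_j}\Big).\tag{13}$$

This is the known invariant law of the gaps [14], as can be checked directly. Let $N\ge2$ and $x_j=e^{-u_j}$. Then $\partial\varphi/\partial H_j=(x_j-x_{j+1})\varphi$, so the Fokker–Planck current has components $\frac12(x_j+x_{j+1})\varphi$. Its divergence is

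$$\tfrac12\sum_j(x_{j+1}-x_j+x_j^2-x_{j+1}^2)\,\varphi=0.$$

The gap diffusion does not explode, by (8), and is nondegenerate on the hyperplane. Therefore $\mu_\Lambda$ is invariant and attracts every initial law. Theorem 1 now gives the following.

**Corollary 1.** *Assume (A)–(C), fix $N$, and suppose that the initial values $k(\Gamma_j(0)-G_*)$ converge as $\sigma\to0$ to finite limits with sum $\Lambda$. Let $n=\lfloor s/\nu\rfloor$. As first $\sigma\to0$ and then $s\to\infty$, the law of $\big(k(\Gamma_j(n)-G_*)\big)_{j\le N}$ converges to $\mu_\Lambda$.*

For large $\Lambda$, the law (13) is close to that of the gaps between $N$ independent uniform points on a circle. Thus the intervals of a sparse train hardly reveal the interaction. Its coherence does, as we show next.

### C. Phase diffusion

For independent samples $u,u',u''$ from $\mu_\Lambda$, define

$$\rho(u,u')=\Big(\sum_{j=0}^{N-1}\exp\sum_{i=1}^j(u_i-u_i')\Big)^{-1},\qquad \Delta_N(\Lambda)=N\,\mathbb E[\rho(u,u')\rho(u,u'')].\tag{14}$$

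**Theorem 2.** *Assume (A)–(C) and (5) with $n=n_*$. If $\sigma\to0$ and $\sigma^2n/(N\tau^2)\to\infty$, then*

$$\operatorname{Var}(t_N(n)\mid\mathcal S)=(1+o(1))\,\Delta_N(\Lambda)\,D_1n.\tag{15}$$

*For fixed $N$, $\Delta_N(\Lambda)\to1/N$ as $\Lambda\to-\infty$. For all $N$ and $\Lambda\ge N^2$,*

$$\Big|\Delta_N(\Lambda)-\frac{(2N-2)!!}{(2N-1)!!}\Big|\le\frac{CN^3}{\sqrt\Lambda}.\tag{16}$$

In a sparse train the factor is therefore $1,\frac23,\frac8{15},\frac{16}{35},\dots$ for $N=1,2,3,4,\dots$, whatever $f$ and $g$ are. If, in the setting of (15), the mean spacing $G=T/N$ is at least $\sigma^{-1/2}$ and $N\to\infty$, then Wallis' formula gives the variance per unit time:

$$\frac{\operatorname{Var}(t_N(n)\mid\mathcal S)}{nT}\sim\frac{\sqrt\pi}2\,D_1\,G^{1/2}\,\tau^{-3/2}.\tag{17}$$

Linearizing (6) about equal gaps would instead give the factor $1/N$, and hence $D_1G\tau^{-2}$.

Formula (14) is the semi-discrete analogue of the formula of Dunlap, Gu and Komorowski for the periodic KPZ equation [15], and we use their pairing of a forward and a backward polymer. The constant in (16) corresponds to the dilute limit of the exclusion process diffusion constant of Derrida, Evans and Mukamel [16]. We obtain it from a ballot theorem.

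*Proof.* **Moments of the gaps.** The set $\{\min_ju_j\ge-x\}$ has volume proportional to $(\Lambda+Nx)^{N-1}$. For $x_0=1+\gamma\log(1/\sigma)$ we have $\Lambda+Nx_0\ge N$, and $\varphi\ge\exp(-3\sigma^{-2\gamma})$ on $\{\min_j u_j\ge-x_0\}$. Hence, for $x\ge\log(1/\sigma)$,

$$\mu_\Lambda(-x-1\le\min_ju_j\le-x)\le(x+1)^N\exp(3\sigma^{-2\gamma}-e^x)\le\exp(-e^x/2).$$

It follows that $\|\sum_j|u_j|\|_{L^2}\le C\tau$ and $v:=\mathbb Ee^{-u_1}\le C/\sigma$.

**A martingale.** Extend $u'$ periodically and define $H'$ by $H'_0=0$ and $H'_{j-1}-H'_j=u'_j$. Then $H_j+H'_j$ is $N$-periodic in $j$. Averaging over $u'$, set

$$\Psi(H)=\mathbb E'\log\sum_{j=1}^Ne^{H_j+H'_j},\qquad \pi_j=\frac{\partial\Psi}{\partial H_j}.$$

The $\pi_j$ are nonnegative and sum to one. By cyclic symmetry, $\mathbb E_{\mu_\Lambda}\sum_j\pi_j^2=\Delta_N(\Lambda)$. In particular, $\Delta_N(\Lambda)\ge1/N$.

Let $\bar H$ solve (6) with the same $b$, with $\bar H_N(0)=H_N(0)$, and with an independent initial gap vector of law $\mu_\Lambda$. Fix $s$, and solve

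$$\frac d{ds'}e^{H'_j(s')+b_j(s')}=-e^{H'_{j+1}(s')+b_j(s')}$$

backwards from $H'(s)=H'$. Differentiation shows that $\sum_je^{\bar H_j(s')+H'_j(s')}$ is constant in $s'$.

After reversing time and the index $j$, the backward equation is again (6). Its gaps therefore keep the law $\mu_\Lambda$, and $\mathbb EH'_0(s')=v(s-s')$. Also, $H'(s')$ is independent of the past $\mathcal G_{s'}$ of $\bar H$ and $b$. Consequently

$$\mathbb E[\Psi(\bar H(s))\mid\mathcal G_{s'}]=\Psi(\bar H(s'))+v(s-s').$$

Itô's formula identifies this martingale:

$$\Psi(\bar H(s))-\Psi(\bar H(0))-vs=\mathcal M(s):=\sum_j\int_0^s\pi_j(\bar H)\,db_j.$$

By stationarity, $\mathbb E\mathcal M(s)^2=\Delta_N(\Lambda)s$. Since $\sum_j\pi_j^2\le1$, also $\|\mathcal M(s)\|_{L^4}\le C\sqrt s$.

**Transfer to the neuron.** By (8), $\max_j|H_j-\bar H_j|$ never exceeds its initial value. Moreover,

$$|\Psi(H)-H_N|\le\sum_j|u_j|+\mathbb E\sum_j|u'_j|+\log N.$$

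The moment bound, together with $\sum_j|u_j(0)|\le C\tau$, gives

$$\|H_N(s_*)-H_N(0)-vs_*-\mathcal M(s_*)\|_{L^2}\le C\tau.$$

Put $Z=k(t_N(n)-nT)-vs_*$. On $\mathcal S$ we have $|Z|\le e^{4\sigma^{-\gamma}}$. The exceptional event of Theorem 1 therefore contributes $o(1)$ to the $L^2$ norms of both $Z\mathbf 1_{\mathcal S}$ and $\mathcal M(s_*)$. Thus

$$\|Z\mathbf 1_{\mathcal S}-\mathcal M(s_*)\|_{L^2}\le C\tau+\sigma^{1/3}R+o(1)=o\big(\sqrt{s_*/N}\big).$$

Since $\mathbb P(\mathcal S)\to1$ and $\Delta_N\ge1/N$, this proves (15).

**Dense limit.** In the variables $z_j=u_j-\Lambda/N$, the density is $\exp(-e^{-\Lambda/N}\sum_je^{-z_j})$ on $\sum_j z_j=0$. It concentrates at $z=0$ as $\Lambda\to-\infty$. Hence $\rho\to1/N$ in probability, and $\Delta_N\to1/N$.

**Sparse limit.** Let $\Lambda\ge N^2$, and measure volume relative to the simplex $\{u_j\ge0\}$. The part of the simplex where $\min_ju_j<\sqrt\Lambda$ has volume at most $N^2/\sqrt\Lambda$. On the rest, $1-Ne^{-\sqrt\Lambda}\le\varphi\le1$. The integral of $\varphi$ outside the simplex is at most

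$$\int_0^\infty e^{-e^x}\,d(1+Nx/\Lambda)^{N-1}\le N^2/\Lambda.$$

So $\mu_\Lambda$ is within $CN^2/\sqrt\Lambda$ of the uniform law in total variation.

Under the uniform law, the partial sums of $u/\Lambda$ are the order statistics of $m=N-1$ independent uniform points of $[0,1]$. Each has density at most $N$. Except with probability $2N^2/\sqrt\Lambda$, all the sums $\sum_{i\le j}(u_i-u'_i)$, $1\le j<N$, thus exceed $\sqrt\Lambda$ in absolute value. In that case $\rho(u,u')$ is within $Ne^{-\sqrt\Lambda}$ of the indicator that they are all negative.

Read the points of the three samples from left to right. They form a uniformly random word with $m$ letters of each of three kinds. Both indicators equal one exactly when every prefix has at least as many letters of the first kind as of each other kind. By Kreweras' theorem [17], the number of such words is $4^m(3m)!/[(m+1)!\,(2m+1)!]$. Up to an error $CN^3/\sqrt\Lambda$, the value of $\Delta_N$ is therefore

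$$(m+1)\,\frac{4^m(m!)^3}{(m+1)!\,(2m+1)!}=\frac{(2m)!!}{(2m+1)!!}.\qquad∎$$

### D. Distribution of spike times

Before correlations have spread around the loop, the jitter is not Gaussian. Let $\lambda_N$ be the largest eigenvalue of an $N\times N$ GUE matrix with diagonal variance one. Let $\chi_2$ and $\chi_1$ have the GUE and GOE Tracy–Widom laws.

**Theorem 3.** *Assume (A)–(C) and (5) with $n=n_*$, and let $\sigma\to0$.*

*(i) Compact packet. Suppose that $\sigma^{-3}\le n\le\tau^2$ and $t_N(0)-t_1(0)\le\sigma^{4/3}\sqrt n$. For fixed $N$, we have $(t_N(n)-nT)/\sqrt{D_1n}\Rightarrow\lambda_N$. If $N\to\infty$, then*

$$N^{1/6}\Big(\frac{t_N(n)-nT}{\sqrt{D_1n}}-2\sqrt N\Big)\Rightarrow\chi_2.$$

*(ii) Sparse regular train. Suppose that all $\Gamma_j(0)$ equal $G\ge\sigma^{-1/2}$. Put $G'=G-G_*$ and $z=D_1n/G'^2$. If $z\to\infty$ and $z\le N/100$, then*

$$\frac{t_N(n)-n(T+D_1/G')}{(2D_1G'n)^{1/3}}\Rightarrow\frac{\chi_1}2.$$

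*Proof.* Write $F^\infty_J$ for the maximal weight when all lines carry independent Brownian motions. We may take $F_J^\infty=F_J$ for $J<N$. We use the following known facts.

- $F^\infty_{m-1}(s)$ has the law of $\sqrt s\,\lambda_m$ [11].
- $m^{1/6}(\lambda_m-2\sqrt m)\Rightarrow\chi_2$ [12]. Also $\mathbb P(\lambda_m>3\sqrt m)\le e^{-m/2}$, by Gaussian concentration and $\mathbb E\lambda_m\le2\sqrt m$.
- $(2z)^{-1/3}\big(\max_{J\ge0}[F^\infty_J(z)-J]-z\big)\Rightarrow\chi_1/2$ as $z\to\infty$. This is Theorem 2.5 of [13], with the one-point law of the Airy$_1$ process identified in [18].

In both cases $s_*\ge1$, and (7) and (11) give, with probability tending to one,

$$k(t_N(n)-nT)=\max_{J\le J_*}[H_{N-J}(0)-H_N(0)+F_J(s_*)]+O(\sigma^{1/3}R+\sigma^{-18\gamma}).\tag{18}$$

(i) Here $\sqrt{s_*}\ge c\sigma^{-1/2}$ and $\Lambda\ge k\sqrt n/2$. For $N\le J\le J_*$, the initial difference in (18) is at most $-\Lambda+\gamma J_*\log(1/\sigma)$. By (12), all weights with $J\le J_*$ are $O(\sigma^{1-18\gamma}\sqrt n)$. These values of $J$ therefore lose to $J=0$.

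For $J<N$, the initial difference is $O(\sigma^{1/3}\sqrt{s_*})$. The right-hand side of (18) is thus $F_{N-1}(s_*)+O(\sigma^{1/3}\sqrt{s_*})$. Since $\sigma^{1/3}N^{1/6}\to0$, both claims follow.

(ii) Now $H_{N-J}(0)-H_N(0)=-kG'J$ and $s_*=(kG')^2z$. By Brownian scaling, the maximum in (18) has the law of $kG'\max_{J\le J_*}[F_J(z)-J]$. The error in (18) is $o(G'z^{1/3})$. It remains to show that, with probability tending to one, no $J\ge N$ is maximal for either $F$ or $F^\infty$.

The term $J=0$ is $O(\sqrt z)$ in probability. For independent lines, the tail bound and $z\le N/100$ give $F^\infty_J(z)\le J/2$ for all $J\ge N$, with probability tending to one.

For periodic lines, split a path into at most $J/N+1$ passages through the lines $1,\dots,N$. Extending a passage along its first and last lines shows that its weight is at most

$$F_{N-1}(z)+\operatorname{osc}_{[0,z]}b_1+\operatorname{osc}_{[0,z]}b_N.$$

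With probability tending to one, this is at most $3\sqrt{Nz}\le0.3N$. Then $F_J(z)-J\le-0.4N$ for all $J\ge N$. The third fact above finishes the proof. ∎

## IV. Derivation of the polymer model

### A. Latency of a follower

Put $\eta=\sigma^{1-2\gamma}$. Call a path $B$ on $[0,w]$, or $V$ on $[-\tau,\delta+1]$, *calm* if its increment over every interval of length $l\le1$ is at most $\sigma^{-1}\eta\,l^{2/5}$ in absolute value. By Fernique's theorem, a Brownian path fails to be calm with probability at most $C\tau\exp(-c\sigma^{-4\gamma})$.

Suppose that the pulse $h^B$ arrives a time $r\in[w,\tau]$ after the neuron's last spike, whose noise was $B'$. Let $x$ solve (3) from $x(w-r)=\Theta^{B'}(w)-2\pi$, with the same $B,V$ as $x^\circ$. Define

$$L=\min\{\delta+1,\ \inf\{s\ge X:x(s)\ge\alpha\}\},\qquad P=L-X\ge0,$$

$$M=\frac{\sigma\,[V(L)-V(X)]}{f(\alpha)},\qquad \zeta=-\sigma\int_{-\tau}^\delta q\,dV-\sigma\int_0^w\tilde q\,dB.$$

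Thus $P$ is the extra latency caused by the preceding spike, and $\zeta$ is centered Gaussian with variance $D_1$. Near the spacing $G_*$, the term $M$ is as large as $P$. It cannot be neglected for a single spike and will be controlled as a martingale difference.

**Lemma 2.** *If $B$ and $V$ are calm, then*

$$X=\delta+\zeta+O(\eta^{7/5}).\tag{19}$$

*Suppose also that $B'$ is calm and $Ae^{-kr}\le2\sigma^{1/2}$. Then $L$ is the first time $x$ reaches $\alpha$, $g(x)=0$ until then, and*

$$L=\delta+Ae^{-kr}+O(\eta),\tag{20}$$

$$|P+M-Ae^{-kr}|\le C\sigma^{1/2}(P+Ae^{-kr})+C\exp(-k\sigma^{-2\gamma}/2).\tag{21}$$

*Proof.* Let $y_r$ be the noiseless version of $x$, so that $y_r(s)=\Theta(s+r)-2\pi$ for $s\le0$. By Gronwall's inequality, $\Theta^B=\Theta+O(\eta)$ and $h^B=h+O(\eta)$, and over a unit time interval the noise displaces a solution of (3) by $O(\eta)$.

Up to time $\delta+1$, both $y$ and $y_r$ spend all but a bounded time in a neighborhood of zero where $f'\le-k/2$. There the displacements sum geometrically. Hence, uniformly,

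$$x^\circ=y+O(\eta),\qquad x=y_r+O(\eta).\tag{22}$$

Also $y-y_r=O(e^{-kr})$ on $[0,\delta+1]$. Since $y$ first reaches $\alpha$ at time $\delta$, and does so transversally, we get $X=\delta+O(\eta)$ and $L=\delta+O(\sigma^{1/2})$.

Solutions of (3) cannot cross, so $x<x^\circ$ and $L$ is the first passage time of $x$. Moreover $x\ge\beta-2\pi-O(\eta)$, so (B) gives $g(x)=0$ until time $L$.

To prove (19), linearize about $\Theta$ and $y$. First,

$$\Theta^B(s)=\Theta(s)+\sigma f(\Theta(s))\int_0^s\frac{dB}{f(\Theta)}+O(\eta^2).$$

By (22), the linearization error for $x^\circ$ solves a linear equation with coefficient $f'(y)$ and forcing $O(\eta^2)$. The coefficient equals $-k$ for $s\le0$, so this error is $O(\eta^2)$. Variation of constants, with $h'=g'(\Theta)f(\Theta)$, gives

$$x^\circ(\delta)=\alpha-f(\alpha)\zeta+O(\eta^2).$$

On the other hand, calmness and $X-\delta=O(\eta)$ give

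$$\alpha=x^\circ(X)=x^\circ(\delta)+f(\alpha)(X-\delta)+O(\eta^{7/5}).$$

This proves (19).

Next put $d=x^\circ(X)-x(X)$. The differences $x^\circ-x$ and $y-y_r$ solve homogeneous linear equations whose coefficients are difference quotients of $f$. By (22), these coefficients differ by $O(\eta)$, and the values at time $w-r$ have ratio $1+O(\eta)$. Thus $d=(y(X)-y_r(X))e^{O(\eta r)}$.

On $[0,X]$, the coefficient for $y-y_r$ is $f'(y)+O(e^{-kr})$. Also $y(0)-y_r(0)=2\pi-\Theta(r)$, and the limit in (2) is attained with relative error $O(e^{-kr})$ because $f\in C^2$. Therefore

$$d=f(\alpha)Ae^{-kr}\exp O(\eta r+\sigma^{1/2}).\tag{23}$$

Finally, the pulse is over before time $X$. Integrating (3) over $[X,L]$, where $x=\alpha+O(\sigma^{1/2})$, yields

$$d/f(\alpha)=(1+O(\sigma^{1/2}))P+M.\tag{24}$$

Since $M=O(\eta)$ and $re^{-kr/2}$ is bounded, (23) and (24) imply (20). If $r\le\sigma^{-2\gamma}$, then $\eta r\le\sigma^{1/2}$ and they imply (21). For larger $r$, both $d$ and $Ae^{-kr}$ are $O(e^{-kr/2})$, and (21) follows again. ∎

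Since $X$ is bounded and non-calm paths are so improbable, (19) also gives $\mathbb EX=\delta+O(\eta^{7/5})$.

### B. Separation of the spikes

We construct the spike train from independent Brownian motions $B_m$ ($m\ge1-N$) and $V_m$ ($m\ge1$). Let $\mathcal F_m$ be generated by those with index at most $m$. Define recursively

$$r_m=t_{m-N}+\tau-t_{m-1},\qquad t_m=t_{m-N}+\tau+L_m.\tag{25}$$

Here $X_m,L_m,P_m,M_m,\zeta_m$ are computed with $(B,B',V)=(B_{m-N},B_{m-1},V_m)$, and with $r$ equal to the point of $[w,\tau]$ nearest to $r_m$. The pairs $(X_m,\zeta_m)$ are independent and identically distributed, because they depend only on the disjoint inputs $(B_{m-N},V_m)$.

Let $\mathcal C$ be the event that all inputs with index at most $(n_*+1)N$ are calm. Put $a_j(n)=Ae^{-k(\Gamma_j(n)-\delta)}$.

**Lemma 3.** *On $\mathcal C$, for $0\le n\le n_*$ and $m=j+nN$, we have $r_m\in[w,\tau]$ and*

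$$\sum_ia_i(n)\le\sigma^{1/2},\qquad Ae^{-kr_m}=(1+O(\sigma^{1/2}))\,a_j(n),\qquad L_m=\delta+a_j(n)+O(\eta).\tag{26}$$

*There is a Brownian motion $W$ such that, on $\mathcal C$, the times (25) with $m\le n_*N$ are the spike times of (1).*

*Proof.* Write $U(n)=\sum_ja_j(n)$. By (5), $U(0)\le CN\sigma^{2-\gamma}$. Suppose that $U(n)\le\sigma^{1/2}$. From (25),

$$r_m=\Gamma_1(n)-\mathbb EX\quad(j=1),\qquad r_m=\Gamma_j(n)-L_{m-1}\quad(j\ge2).$$

Proceed through $j=1,\dots,N$. If the subtracted latency is within $2\sigma^{1/2}$ of $\delta$, then the second estimate in (26) holds and $r_m>w$. The times constructed so far increase, so $r_m\le\tau$. Equation (20) then gives the third estimate, and hence $|L_m-\delta|\le2\sigma^{1/2}$. The constants do not depend on $j$.

With cyclic indices, we obtain $\Gamma_j(n+1)-\Gamma_j(n)=a_j-a_{j-1}+O(\eta)$. Expanding the exponential and summing gives

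$$U(n+1)-U(n)\le-\frac k2\sum_j(a_j-a_{j-1})^2+C\eta\,U(n).\tag{27}$$

If $U(n)\le\sigma^{1/2}/2$, this implies $U(n+1)\le\sigma^{1/2}$.

Otherwise, use that some interval is at least $T/N$, so that $\min_ja_j\le C\sigma^{2-\gamma}\le U/(2N)$. Since $\max_ja_j\ge U/N$, the Cauchy–Schwarz inequality gives

$$\sum_j(a_j-a_{j-1})^2\ge\frac{U^2}{4N^3}.$$

As $U/N^3\gg\eta$, the right-hand side of (27) is negative. This proves (26) by induction.

To define $W$, concatenate for $m=1,2,\dots$ the increments of $V_m$ on $[w-r_m,L_m]$ and of $B_m$ on $[0,w]$. At the first $m$ with $r_m\notin[w,\tau]$, if there is one, continue with an independent Brownian motion. The starting point $w-r_m$ is $\mathcal F_{m-1}$-measurable, and $L_m$ is a stopping time for $V_m$ given $\mathcal F_{m-1}$. By the strong Markov property, $W$ is a Brownian motion independent of the initial history.

On $\mathcal C$, concatenate the corresponding paths $x+2\pi m$ and $\Theta^{B_m}+2\pi m$. By Lemma 2, the result is continuous, has spike times $t_m$, and emits the signal $\sum_lh^{B_l}(t-t_l)$.

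Only pulse $m-N$ is received during $[t_{m-1}+w,t_m+w]$. Indeed, earlier pulses end before their own followers, and the next pulse arrives at $t_m+r_{m+1}>t_m+w$. Pulse $m-N$ itself ends before $t_m$. The concatenated path therefore solves (1), and pathwise uniqueness completes the proof. ∎

### C. Proof of Theorem 1

Each exceptional event below is a union of at most $e^{C\sigma^{-\gamma}}$ events of probability at most $C\exp(-c\sigma^{-4\gamma})$. The same is true of the failure of $\mathcal C$ and of (9). Their total probability is therefore at most $\exp(-\sigma^{-2\gamma})$, and we work outside them. By Lemma 3, $\mathcal S$ then holds.

Define independent Brownian motions by $b_j(0)=0$ and

$$b_j(\nu(n+1))-b_j(\nu n)=k\zeta_{j+nN},$$

filling the intervals with independent Brownian bridges. Let $\hat H_j$ interpolate linearly between the values

$$\hat H_j(\nu n)=k(t_j(n)-nT-jG_*),$$

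and extend it by $\hat H_{j+N}=\hat H_j+\Lambda$. Put

$$Q_j(s)=\int_0^se^{\hat H_{j-1}-\hat H_j}\,ds',\qquad \hat b_j=\hat H_j-\hat H_j(0)-Q_j.$$

Then $\hat H$ solves (6) exactly, with driving paths $\hat b$. It remains to compare $\hat b$ with $b$. Below, sums run over $m=j,j+N,\dots,j+(n-1)N$, with $n\le n_*$. By (25),

$$\hat b_j(\nu n)-b_j(\nu n)=k\sum(X_m-\mathbb EX-\zeta_m)+\Big(k\sum P_m-Q_j(\nu n)\Big).\tag{28}$$

**The jitter term.** Replace $X_m-\delta-\zeta_m$ by zero when $(B_{m-N},V_m)$ is not calm. The resulting variables are independent and, by (19), bounded by $C\eta^{7/5}$. By the Cauchy–Schwarz inequality, the replacement changes their mean by less than $\sigma/n_*$. Hoeffding's maximal inequality bounds the first term of (28), for all $j$ and $n$, by

$$C\sigma^{-2\gamma}\eta^{7/5}\sqrt{n_*}+C\sigma\le C\sigma^{2/5-5\gamma}R.$$

**The interaction term.** The gaps of $\hat H$ equal $k(\Gamma_j(n)-G_*)$ at time $\nu n$, and they change by $O(\sigma^{1/2})$ during a round. Equations (4) and (26) give

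$$Q_j(\nu n)=(1+O(\sigma^{1/2}))\,k\sum Ae^{-kr_m}.\tag{29}$$

Given $\mathcal F_{m-1}$, the times $X_m\le L_m$ are bounded stopping times for $V_m$. Hence, for every real $\kappa$,

$$\exp\Big(\kappa\sum M_m-\frac{\kappa^2\sigma^2}{2f(\alpha)^2}\sum P_m\Big)$$

is a martingale in $n$ with mean one. Take $\kappa=\pm\sigma^{-3/2}$ and apply the maximal inequality at level $\exp(\sigma^{-4\gamma})$. For all $j$ and $n$ this gives

$$\Big|\sum M_m\Big|\le C\sigma^{1/2}\sum P_m+\sigma.$$

Now sum (21). Its last terms add up to at most $\sigma$, since $n_*\le e^{3\sigma^{-\gamma}}$. Absorbing the terms $\sigma^{1/2}\sum P_m$ and using (29), we find

$$\Big|k\sum P_m-Q_j(\nu n)\Big|\le C\sigma^{1/2}Q_j(\nu n)+C\sigma.$$

**Closing the estimate.** During one round, $\hat b_j$ varies by $O(\sigma^{1/2})$. By the Gaussian tail bound, $b_j$ varies by at most $\eta$. With $\varepsilon(s)=\max_j\sup_{[0,s]}|\hat b_j-b_j|$, we have therefore shown

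$$\varepsilon(s)\le C\sigma^{1/2}\max_jQ_j(s)+C\sigma^{2/5-5\gamma}R\qquad(s\le s_*).\tag{30}$$

As long as $\varepsilon(s)\le\sigma^{1/3}R$, Eqs. (9) and (10) give

$$Q_j(s)=\hat H_j(s)-\hat H_j(0)-\hat b_j(s)\le C\sigma^{-18\gamma}R.$$

Then (30) improves the bound to $\varepsilon(s)\le C\sigma^{2/5-5\gamma}R<\sigma^{1/3}R$. Since $\varepsilon$ is continuous and $\varepsilon(0)=0$, the improved bound holds up to $s_*$. The first estimate in (10) finally yields

$$|\hat H_j(s)-H_j(s)|\le C\sigma^{2/5-21\gamma}R\le\sigma^{1/3}R.\qquad∎$$

## V. Conclusions

Under assumptions (A)–(C) and (5), bursts that share a delay loop form an integrable interacting system. The mechanism uses only general features of a scalar excitable unit. Recovery from a spike is exponential, it delays the next spike but cannot affect the previous one, and the noise supplies independent jitter. These are the ingredients of the O'Connell–Yor polymer, and the neuron enters only through the constants $k$, $T$, $D_1$ and $G_*$.

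The interaction remains important even when the spikes are almost always far apart. Rare encounters make the timing fluctuations of a regular train grow like $n^{1/3}$. On longer times they give the $\tau^{-3/2}$ law (17) for phase diffusion.

The results are asymptotic in the noise amplitude, and the exponent $\gamma$ has not been optimized. They do not cover feedback with subthreshold tails, for which the shape of a pulse depends on all its ancestors. Nor do they cover the much longer times on which spikes are created and lost. Combining the polymer dynamics with the creation and loss events of [2] remains open.
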